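# A Short Convergence Proof for the Supporting Hyperplane Method in f°-Pseudoconvex MINLP Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended supporting hyperplane (ESH) algorithm of Westerlund, Eronen and Mäkelä solves mixed-integer nonlinear programming (MINLP) problems on a compact polytope when the objective and constraint functions are locally Lipschitz continuous and $f^\circ$-pseudoconvex. Their main theorem states that, with feasibility tolerance $\varepsilon_g>0$ and zero optimality tolerance, the algorithm converges to an $\varepsilon_g$-feasible global minimum value.

We derive this theorem from a single estimate: while the best value found exceeds the optimum by a given amount, the iterates stay a fixed distance apart. The proof treats finite and infinite runs together and also bounds the number of such iterations. It covers quasiconvex constraint functions if the subgradients used are nonzero, and a quasiconvex objective function if the subgradients used are bounded away from zero. An example shows that merely nonzero subgradients do not suffice for a quasiconvex objective function.

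**Keywords:** MINLP; Supporting hyperplanes; Pseudoconvexity; Clarke subdifferential; Convergence proof

## 1 Introduction

The cutting plane method of Kelley [5] and the supporting hyperplane method of Veinott [11] replace a nonlinear problem by a sequence of linear ones. The ESH algorithm is a mixed-integer form of the latter. Its convergence was proved for smooth convex problems in [7], and for a convex objective function with nonsmooth $f^\circ$-pseudoconvex constraints in [3]. Westerlund, Eronen and Mäkelä [12, 13] then allowed the objective function to be $f^\circ$-pseudoconvex as well. Their result, Theorem 4.7 of [12], is the subject of this paper. All numbering and comparisons below refer to the report [12].

The proof in [12] rests on two results from earlier papers. One, adapted from [3], says that an $\varepsilon_g$-feasible point is reached in finitely many steps. The other, from [4], is a uniform version of the pseudoconvexity inequality. Finite and infinite runs are then studied separately. For an infinite run, the gap in the stopping test is shown to be monotone and to vanish along a subsequence, and a vanishing gap is shown to imply optimality. The quasiconvex extensions need two more lemmas and a theorem based on limits of gradients.

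For a linear objective function, Serrano, Schwarz and Gleixner [10] gave a shorter route by identifying the ESH algorithm with Kelley's method applied to a gauge function. That reduction does not treat the objective cuts of [12], which need not underestimate the objective function and which are shifted whenever a better point is found.

Here the chain of results in [12], including those taken from [3, 4], is replaced by an elementary inequality (Lemma 2.4) and a lower bound on the distance between any two iterates (Lemma 4.1). Progress towards feasibility, progress towards optimality and the correctness of the stopping test all follow from Lemma 4.1. No subsequence of the iterates is extracted, and the quasiconvex case needs no further lemma.

The ingredients have precedents. Lemma 2.4 is in essence Plastria's observation [9] that a suitably scaled normal to a level set of a Lipschitz quasiconvex function is a lower subgradient; see also [6]. Counting separated iterates is a known way to analyse Kelley's method for convex functions, see e.g. [8, Proposition 1]. From [12] we keep the comparison of a subproblem with a feasible point and the sign observation of its Lemma 4.2. The contribution is to combine these into one direct estimate for both kinds of cuts. The proof of the main theorem quotes only two basic properties of the Clarke subdifferential.

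## 2 Preliminaries

All functions below are locally Lipschitz continuous on $\mathbb R^n$, and the norm is Euclidean.

**DEFINITION 2.1.** [2] The *Clarke directional derivative* and the *Clarke subdifferential* of $h$ at $z$ are

$$h^\circ(z;d)=\limsup_{w\to z,\ t\downarrow0}\frac{h(w+td)-h(w)}{t},\qquad \partial h(z)=\{\xi\mid \xi^Td\le h^\circ(z;d)\text{ for all }d\in\mathbb R^n\}.$$

**THEOREM 2.2.** [2, Propositions 2.1.2 and 2.1.5]

(i) *If $h$ has Lipschitz constant $K$ near $z$, then $\partial h(z)\ne\emptyset$ and $\|\xi\|\le K$ for all $\xi\in\partial h(z)$.*

(ii) *The set $\{(z,\xi)\mid\xi\in\partial h(z)\}$ is closed.*

**DEFINITION 2.3.** The function $h$ is *$f^\circ$-pseudoconvex* if $h(w)<h(z)$ implies $h^\circ(z;w-z)<0$. It is *$l$-quasiconvex* if $h(w)<h(z)$ implies $h^\circ(z;w-z)\le0$.

By these definitions, an $l$-quasiconvex function satisfies

$$h(w)<h(z),\quad \xi\in\partial h(z)\quad\Longrightarrow\quad \xi^T(z-w)\ge0. \tag{1}$$

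For an $f^\circ$-pseudoconvex function the last inequality is strict, and in particular $\xi\neq0$.

Let $L\subset\mathbb R^n$ be a nonempty compact convex polytope, let $D>0$ be an upper bound on its diameter, and put $U=\{x\mid\operatorname{dist}(x,L)\le D\}$. Since $U$ is compact, each of our functions has a Lipschitz constant on $U$. This constant turns (1) into a quantitative statement.

**LEMMA 2.4.** *Let $h$ be $l$-quasiconvex with Lipschitz constant $K>0$ on $U$. If $w,z\in L$, $h(w)<h(z)$ and $\xi\in\partial h(z)$, then*

$$\xi^T(z-w)\ge\|\xi\|\,\frac{h(z)-h(w)}{K}.$$

*Proof.* We may assume $\xi\ne0$. Put $\rho=(h(z)-h(w))/K$, so that $\rho\le D$. For $0<r<\rho$ the point $w'=w+r\xi/\|\xi\|$ lies in $U$, and $h(w')\le h(w)+Kr<h(z)$. Applying (1) to $w'$ gives $\xi^T(z-w)\ge r\|\xi\|$. Now let $r\uparrow\rho$. □

## 3 The ESH algorithm for an f°-pseudoconvex problem

Let $f,g_1,\dots,g_M$ be $f^\circ$-pseudoconvex and put $F=\max_m g_m$. Let $Y$ be the set of points whose coordinates in a given index set are integers. The problem is

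$$f^*=\min\{f(x)\mid F(x)\le0,\ x\in L\cap Y\}. \tag{P}$$

We assume that (P) has a feasible point; the other case is treated in Remark 4.3. For $\varepsilon_g>0$ define the compact set

$$X=\{x\in L\cap Y\mid F(x)\le\varepsilon_g\}.$$

If $x\in X$ and no feasible point of (P) has a value below $f(x)$, then $f(x)$ is called an *$\varepsilon_g$-feasible global minimum value*.

We restate Algorithm 3.1 of [12] in lighter notation. Our $x^k$ is its $x^k_{\rm MILP}$, our $z^k$ is its $x^k_f$ or $x^k_g$, and $u_k$ is its upper bound $f_r$ at the start of iteration $k$. The sets $I_f^k$ and $I_g^k$ index the objective cuts and constraint cuts made before iteration $k$. The subproblem is

$$\begin{aligned}\min\quad&\mu\\ \text{s.t.}\quad&u_k+\xi_i^T(x-z^i)\le\mu,&& i\in I_f^k,\\ &\xi_i^T(x-z^i)\le0,&& i\in I_g^k,\\ &x\in L\cap Y,\quad\mu\ge\mu_L,\end{aligned}\tag{MILP$_k$}$$

where $\mu_L\le f^*$ is a given lower bound.

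**Algorithm 3.1** (ESH, [12])

Choose $\varepsilon_g>0$, $\varepsilon_f\ge0$ and $x_{\rm NLP}\in L$ with $F(x_{\rm NLP})\le0$. Start with no cuts and $u_1=\infty$. If a point $x^0\in X$ is known, one may instead start with $u_1=f(x^0)$ and the objective cut given by $z^0=x^0$ and $\xi_0\in\partial f(z^0)$. For $k=1,2,\dots$ do the following.

1. Let $(x^k,\mu^k)$ be a solution of (MILP$_k$).
2. If $\mu^k\ge u_k-\varepsilon_f$, stop and return $u_k$ with the point at which this value was found.
3. If $F(x^k)>\varepsilon_g$, make a *constraint cut*. Put $a^k=x_{\rm NLP}$ and find $z^k$ on the segment $[a^k,x^k]$ with $F(z^k)=\varepsilon_g/2$. Choose $m$ with $g_m(z^k)=F(z^k)$ and $\xi_k\in\partial g_m(z^k)$. Put $u_{k+1}=u_k$.
4. If $F(x^k)\le\varepsilon_g$, make an *objective cut*. If $f(x^k)\le u_k+\varepsilon_g$, put $z^k=x^k$. Otherwise find $z^k\in[a^k,x^k]$ with $f(z^k)=u_k+\varepsilon_g$. Choose $\xi_k\in\partial f(z^k)$ and put $u_{k+1}=\min\{u_k,f(x^k)\}$.

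In Step 4, $a^k=x_{\rm NLP}$ if $f(x_{\rm NLP})<u_k$. Otherwise $a^k$ is the mean of the points $x^j$, $j\in I_f^k$, with $f(x^j)=u_k$. In both cases

$$f(a^k)\le u_k. \tag{2}$$

Indeed, if the mean violated (2), the strict form of (1) would make all the numbers $\xi^T(a^k-x^j)$ positive for $\xi\in\partial f(a^k)$, although their sum is zero.

The line searches therefore succeed by the intermediate value theorem, and all $a^k$ and $z^k$ lie in $L$. A feasible point $y$ of (P) satisfies every constraint cut by (1), because $g_m(y)\le0<g_m(z^i)$. Hence each subproblem is feasible, and it has a solution since $L\cap Y$ is compact. Finally, $(u_k)$ is nonincreasing, its finite terms belong to $f(X)$, and

$$f(z^i)\ge u_{i+1}\ge u_k\qquad\text{for all }i\in I_f^k. \tag{3}$$

**REMARK 3.2.** In [12] the variable $\mu$ has user-given bounds $\mu_L$ and $\mu_U$, which the proof there treats as having no effect. We omit $\mu_U$, since it does not change the solutions of a subproblem that it leaves feasible. The condition $\mu_L\le f^*$ is used only for inequality (4) below, which holds equally when $\mu_L$ has no effect. Some condition is necessary: with $\mu_L\ge\max_Lf$ the algorithm would accept the first point of $X$ that it finds.

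## 4 The convergence proof

Let $K>0$ be a common Lipschitz constant of $f,g_1,\dots,g_M$, and hence of $F$, on $U$. By Theorem 2.2 (i), $\|\xi_i\|\le K$ for all $i$.

The idea is that the hyperplane through $z^i$ with normal $\xi_i$ separates $x^i$ from the later iterates. For a constraint cut there is a margin on the side of $x^i$, and for an objective cut there is a margin on the other side.

**LEMMA 4.1.** *Let $\gamma>0$ and $0<\sigma\le K$. Let $k$ be an iteration with $u_k\ge f^*+\gamma$, and suppose that $\|\xi_i\|\ge\sigma$ for $i\in I_f^k$ and $\xi_i\ne0$ for $i\in I_g^k$. Then $\mu^k<u_k$ and*

$$\|x^i-x^k\|\ge\eta:=\min\left\{\frac{\sigma\gamma}{K^2},\ \frac{\varepsilon_g^2}{4K^2D}\right\}\qquad\text{for all }1\le i<k.$$

*Proof.* Let $y$ solve (P) and put $\delta=\sigma\gamma/K\le\gamma$. By (3) and Lemma 2.4, $\xi_j^T(z^j-y)\ge\delta$ for all $j\in I_f^k$. Also $u_k-\delta\ge f^*\ge\mu_L$. Thus, if $u_k$ is finite, $(y,u_k-\delta)$ is feasible in (MILP$_k$), and

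$$\mu^k\le u_k-\delta. \tag{4}$$

This gives $\mu^k<u_k$. If $u_k=\infty$, then $\mu^k<u_k$ is trivial and $I_f^k$ is empty.

Fix $1\le i<k$. By the Cauchy–Schwarz inequality,

$$\|\xi_i\|\,\|x^i-x^k\|\ge A+B,\qquad\text{where } A=\xi_i^T(x^i-z^i),\quad B=\xi_i^T(z^i-x^k).$$

If $z^i$ was found by a line search, it lies strictly between $a^i$ and $x^i$, so that

$$A=t\,\xi_i^T(z^i-a^i),\qquad t=\frac{\|x^i-z^i\|}{\|z^i-a^i\|}. \tag{5}$$

*Case 1: $i\in I_f^k$.* The cut and (4) give $B\ge u_k-\mu^k\ge\delta$. Moreover $A\ge0$: either $z^i=x^i$, or $f(a^i)\le u_i<f(z^i)$ by (2), and then (1) and (5) apply. Hence $\|x^i-x^k\|\ge\delta/K\ge\eta$.

*Case 2: $i\in I_g^k$.* The cut gives $B\ge0$. Since $F(x^i)-F(z^i)>\varepsilon_g/2$, we have $t\ge\varepsilon_g/(2KD)$. The function $g_m$ used in the cut satisfies $g_m(z^i)-g_m(a^i)\ge\varepsilon_g/2$, so (5) and Lemma 2.4 yield

$$A\ge\frac{\varepsilon_g}{2KD}\cdot\frac{\varepsilon_g}{2K}\,\|\xi_i\|\ge\eta\,\|\xi_i\|.$$

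Dividing by $\|\xi_i\|$ gives $\|x^i-x^k\|\ge\eta$. □

The convergence theorem now follows by counting. Write $u=\inf_ku_k$. This is the returned value if the algorithm stops, and the limit of $(u_k)$ otherwise.

**THEOREM 4.2.** *Let $f,g_1,\dots,g_M$ be $f^\circ$-pseudoconvex, let (P) be feasible, and let $\mu_L\le f^*$, $\varepsilon_g>0$ and $\varepsilon_f=0$. Then, in every run of Algorithm 3.1, $u$ is an $\varepsilon_g$-feasible global minimum value.*

*Proof.* Let $\gamma>0$. By Theorem 2.2 the set

$$S=\{(z,\xi)\mid z\in L,\ f(z)\ge f^*+\gamma,\ \xi\in\partial f(z)\}$$

is compact, and by the strict form of (1) we have $\xi\ne0$ on $S$. Hence there is $\sigma\in(0,K]$ with $\|\xi\|\ge\sigma$ on $S$. The strict form of (1) also gives $\xi_i\ne0$ for each constraint cut, because $g_m(x_{\rm NLP})<g_m(z^i)$.

In view of (3), Lemma 4.1 applies to every iteration with $u_k\ge f^*+\gamma$. The algorithm stops at none of these iterations, and their points $x^k$ are at mutual distance at least $\eta$. The open balls of radius $\eta/2$ about these points are disjoint and lie in one ball of radius $D+\eta/2$. Comparing volumes, the number of such iterations is at most

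$$\left(1+2D/\eta\right)^n. \tag{6}$$

The algorithm therefore reaches an iteration with $u_k<f^*+\gamma$. As $\gamma$ was arbitrary, $u\le f^*$. Since the finite values $u_k$ lie in the compact set $f(X)$, so does $u$. □

This is Theorem 4.7 of [12]. The additional bound (6) does not depend on which subproblem solutions and subgradients are chosen.

**REMARK 4.3.** Suppose that (P) is infeasible. While $u_k=\infty$, only constraint cuts are made, and Case 2, which does not use $y$, still separates the iterates. After finitely many iterations, therefore, either a subproblem is infeasible, which certifies that (P) is infeasible, or a point of $X$ has been found. In the latter case $u\in f(X)$, and $u$ is an $\varepsilon_g$-feasible global minimum value by definition.

The same proof covers quasiconvex functions.

**THEOREM 4.4.** *Let $f,g_1,\dots,g_M$ be $l$-quasiconvex, and keep the other assumptions of Theorem 4.2. Consider a run in which*

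(a) *$\xi_i\ne0$ for every constraint cut, and*

(b) *$f$ is $f^\circ$-pseudoconvex, or the norms $\|\xi_i\|$ of the objective cuts have a positive lower bound.*

*Then $u$ is an $\varepsilon_g$-feasible global minimum value.*

*Proof.* The strict form of (1) was used in three places. It gave $\xi_i\ne0$ for the constraint cuts, which is now (a). It gave the number $\sigma$, which is now supplied by (b). It gave (2), which remains true because an $l$-quasiconvex function has convex sublevel sets [1]. The rest of the proof is unchanged. □

Condition (4) of [12], which excludes zero subgradients of the active constraint functions on $L\cap\{F=\varepsilon_g/2\}$, implies (a). Thus Theorem 4.4 contains the extension of [12] to quasiconvex constraints.

By Theorem 2.2, condition (b) holds if $0\notin\partial f(z)$ on a compact set containing the points of the objective cuts. This is the kind of hypothesis required by Lemma 2.10 of [12]. The closing remark of Section 4 of [12] asks for $0\notin\partial f(z)$ only at those points themselves. Read literally, that is not sufficient, as Appendix A shows. The main theorem of [12] is not affected.

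## 5 Conclusions

For $f^\circ$-pseudoconvex problems on a compact polytope and $\varepsilon_g>0$, the convergence of the ESH algorithm follows from the separation of its iterates in Lemma 4.1. The estimate also explains why the two kinds of cuts need different assumptions in the quasiconvex case. A constraint cut is unchanged when its subgradient is multiplied by a positive number, so the subgradient only has to be nonzero. The objective cuts are compared with each other through $\mu$, so the lengths of their subgradients matter.

## A Nonzero subgradients do not suffice for a quasiconvex objective function

This example is not needed for the proofs above. Let $t_k=1+1/k$ and define

$$s_1=1,\qquad s_{k+1}=s_k\,\frac{t_k-t_{k+2}}{t_{k+1}+t_{k+2}}, \tag{7}$$

so that $0<s_{k+1}<s_k/2$. Define $s(t)=t(1-t)$ on $[0,1]$ and $s(t)=1$ for $t\ge2$. On $(1,2]$ put $s(t_k)=s_k$ and interpolate linearly. The function $s$ is continuous on $[0,\infty)$ and positive except at $0$ and $1$. Hence

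$$f(x)=\int_0^{|x|}s(t)\,dt$$

is continuously differentiable and strictly increasing in $|x|$, and so it is $l$-quasiconvex.

Take $L=[-2,3/2]$, $Y=\mathbb R$, $F=g_1\equiv-1$, $\varepsilon_f=0$ and $\mu_L=-4$. Then $f^*=0$. Since $|f'|\le1$, the bound $\mu_L$ has no effect once an objective cut is present. We claim that $x^k=(-1)^kt_k$ is a run of Algorithm 3.1.

Every point of $L$ is optimal in (MILP$_1$), so we may take $x^1=-2$. The first cut has negative slope, which gives $x^2=3/2$ and $\mu^2<u_2$.

Suppose that $x^1,\dots,x^{k+1}$ are as claimed. Their objective values decrease, so $z^i=x^i$, and (MILP$_{k+2}$) minimizes the maximum of the functions

$$\ell_i(x)=s_i\big((-1)^ix-t_i\big),\qquad i=1,\dots,k+1.$$

At $p=(-1)^kt_{k+2}$, equation (7) gives $\ell_k(p)=\ell_{k+1}(p)<0$. For $i\le k-1$ we have $\ell_i(p)\le\ell_{i+2}(p)$, because $s_i>s_{i+2}$ and $t_i>t_{i+2}>|p|$. Thus the maximum at $p$ is attained by $\ell_k$ and $\ell_{k+1}$, whose slopes have opposite signs. Consequently $p$ is the unique minimizer, $x^{k+2}=p$ and $\mu^{k+2}<u_{k+2}$. This proves the claim.

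In this run $\partial f(z^k)=\{(-1)^ks_k\}$ never contains zero, and yet $u_k\to f(1)=1/6>f^*$.
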